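# No Need for an Oracle Inequality: A Short Proof of the Encoder Sample-Complexity Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Foundation models for relational databases (RDBs) encode each row before a decoder predicts its label by in-context learning (ICL). If only $\kappa$ of $d$ columns matter, how much harm can an invertible encoder do? Xu et al. (2026a) state that raw columns allow squared error $O(n^{-2/\kappa})$ from $n$ examples, while an unknown bi-Lipschitz encoder makes the minimax error $\Theta(n^{-2/d})$ even when the label is a single column. We give a short, self-contained proof of both rates. The upper bounds rest on one observation: $m$ independent rows miss a set of probability $s$ with probability at most $e^{-ms}$. The lower bound slides the middle of each empty grid cell in one of two directions. We use no oracle inequality, nearest-neighbor theorem or minimax theorem. The constants are explicit, and the proof includes the cases $\kappa\le 3$, which the original argument does not reach.

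## 1. Introduction

An ICL-based RDB model turns the relational neighborhood of each row into a vector, and then hands labeled vectors to a fixed decoder. Xu et al. (2026a) argue that the encoder should keep columns separate, since it cannot know which of them a future task will need. The quantitative core of their case is their Proposition 4.3, which we take as their main theorem. It says that mixing columns can replace $\kappa$ by $d$ in the learning rate, even when no information is lost. Their other two propositions are discussed in Section 4.2.

Their proof treats column selection as a comparison of estimated risks. But the labels are *noiseless*, so no risk has to be estimated. It is enough to keep any set of columns that the data have not contradicted. Our contributions are these:

- We prove the rate $O(n^{-2/\kappa})$ for every $\kappa\ge1$, with no remainder term. One missed-set bound replaces both of the results that the original proof imports.
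- We prove the rate $\Theta(n^{-2/d})$ directly. The hard encoders are translations wherever we examine them, so there is no Jacobian or divergence to compute.

The individual devices are classical, and Appendix A credits them. What we add is a way of combining them that proves the whole statement from first principles. The proof is in Appendix B.

## 2. Predicting from a Few Unknown Columns

For a set $T$ of columns write $|x|_T=\max_{j\in T}|x_j|$, and write $|x|$ when $T$ contains all columns.

### 2.1 The Data Model

**Definition 2.1** (after Xu et al., 2026a, Definition 4.1). Let $1\le\kappa\le d$, and let $p$ be a probability density on $[0,1]^d$ with $0<a\le p\le p_{\max}$. Draw rows $x_0,\dots,x_n$ independently from $p$. Independently of these, draw a uniformly random set $S$ of $\kappa$ columns. Given $\pi:[0,1]^\kappa\to\mathbb R$, put $y(x)=\pi(x_S)$ and $y_i=y(x_i)$. Rows $1,\dots,n$ are the *context*, and row $0$ is the test row.

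Note that $a\le1$. We write $p(A)$ for the probability of a set $A$, and put $M=\binom d\kappa$. The risk of a measurable decoder $f$ behind an encoder $g$ is

$$R(f,\pi,g)=\mathbb E\Big[\big(y_0-f(\{g(x_i),y_i\}_{i=1}^n,\ g(x_0))\big)^2\Big].$$

Let $\mathcal F_L$ be the class of $L$-Lipschitz functions on $[0,1]^\kappa$. Let $\mathcal B_K$ be the class of bijections $g$ of $[0,1]^d$ with

$$K^{-1}|x-x'|\le|g(x)-g(x')|\le K|x-x'|.$$

The theorem makes two claims. First, some $f$ has $\sup_{\pi\in\mathcal F_L}R(f,\pi,\mathrm{id})=O(n^{-2/\kappa})$. Second, for $\kappa=1$ and $\pi(u)=u$, one has $\inf_f\sup_{g\in\mathcal B_K}R(f,\pi,g)=\Theta(n^{-2/d})$.

### 2.2 Limitations of the Existing Proof

For the first claim, Xu et al. build a nearest-neighbor rule for each column set on half of the context, and choose among these rules on the other half. A Hoeffding-based oracle inequality and a theorem on nearest-neighbor distances then yield their bound

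$$O(n^{-2/\kappa})+O\big(\sqrt{\log M/n}\big).$$

For $\kappa\le3$ the second term exceeds the claimed rate.

For the second claim, they observe that the label is a Lipschitz function of $g(x)$ and invoke the minimax rate for Lipschitz regression. This supplies the upper bound. The lower bound does not transfer automatically, because the coordinates of maps $g^{-1}$ form only a subclass of the Lipschitz functions, and because the distribution of the encoded rows carries information about $g$.

## 3. A Decoder That Estimates No Risks

The decoder is built on one idea.

> There is no need to find the true columns. If the labels look Lipschitz in some column set $T$ on the whole context, then new rows **rarely** violate the Lipschitz condition for $T$. The size of a violation varies in a Lipschitz way with the row, so violations that are rare are also **small**.

**Definition 3.1.** Let $m=\lfloor n/2\rfloor$. The decoder $f^*$ chooses a set $\hat T$ of $\kappa$ columns that minimizes

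$$L_T=\max_{1\le i<l\le n}\frac{|y_i-y_l|}{|x_i-x_l|_T}.$$

It returns the label of whichever of $x_1,\dots,x_m$ is closest to $x_0$ in $|\cdot|_{\hat T}$. Ties are broken in a fixed order. On the null event that a denominator vanishes, it returns $0$.

This decoder is told neither $L$ nor $p$.

**Caveats.** Two conventions should be made explicit.

- The original statement does not display $L$ and $K$, but its proof treats Lipschitz constants as fixed, and so do we. Without a bound on $L$ the first supremum is infinite, as one sees by taking $\pi$ to be $\pm c$ times a bump and letting $c\to\infty$. Our lower bound holds for every $K>1$, and hence also for the class of all bi-Lipschitz bijections.
- The maximum norm is only a convenience. For Euclidean Lipschitz constants, replace $L$ and $K$ by $\sqrt\kappa L$ and $\sqrt dK$ in the upper bounds. In the lower bound and its proof, replace $\varepsilon$ by $\varepsilon/\sqrt d$.

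## 4. Analytical Results

### 4.1 The Sample-Complexity Gap

**Proposition 4.1.** *Let $n\ge2$, $L>0$, $K>1$ and $\varepsilon=1-1/K$. For every $1\le\kappa\le d$,*

$$\sup_{\pi\in\mathcal F_L}R(f^*,\pi,\mathrm{id})\le 9L^2\left(\frac{2+\log M}{a\lfloor n/2\rfloor}\right)^{2/\kappa}.\tag{1}$$

*For $\kappa=1$ and $\pi(u)=u$,*

$$a\Big(\frac{\varepsilon}{48d}\Big)^2n^{-2/d}\le\inf_f\sup_{g\in\mathcal B_K}R(f,\pi,g)\le K^4\Big(\frac{2}{an}\Big)^{2/d}.\tag{2}$$

These are the two claims of Section 2.1, for every admissible density. Having $\kappa=1$ available in (1) matters, because the two rates then describe the *same task*. Copying one unknown column costs $O(n^{-2})$ before encoding and $\Theta(n^{-2/d})$ after it.

### 4.2 The Companion Propositions

Nothing in this subsection is needed for Proposition 4.1.

Proposition 3.2 of Xu et al. removes the nonnegative weights from scalar, positively homogeneous message passing along a path of distinct tables. Each node is still zero when the path reaches it, so one weight factors out at each step. This is their argument, and we see nothing to remove from it.

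Their Proposition 4.2 concerns affine $\pi$. It asserts that raw columns allow exact prediction, and that behind any encoder into $\mathbb R^r$ with $r<d$, exact prediction has probability at most $\binom r\kappa/\binom d\kappa$. The latter assertion needs a regularity hypothesis: interleaving digits gives a Borel injection $[0,1]^d\to\mathbb R$, which a decoder can undo. The following repaired version has a short proof.

**Proposition 4.2.** *Let $\pi(u)=w^\top u+b$.*

*(i) If $n>\kappa$, a decoder that knows $b$ predicts $y_0$ exactly from raw columns, almost surely. If $n>\kappa+1$, it need not know $b$.*

*(ii) Let $g:\mathbb R^d\to\mathbb R^r$ be $C^1$, with $r<d$. For almost every $w$, every decoder that is $C^1$ in its test argument is exact with probability at most $\binom r\kappa/\binom d\kappa$.*

## 5. Discussion

Both rates come from asking what $n$ random rows can miss. With raw columns there are only $M$ candidate geometries, each of dimension $\kappa$, and the rows leave gaps of width about $n^{-1/\kappa}$ in each. An unknown encoder can act independently inside every empty $d$-dimensional cell, and these cells have width about $n^{-1/d}$. The theorem concerns noiseless labels and worst-case encoders, so it does not say how a particular trained encoder behaves.

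## Impact Statement

This note reproves a mathematical result and releases no model or data.

## References

Assouad, P. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris, Série I*, 296, 1983.

Bakhvalov, N. S. On the approximate calculation of multiple integrals (in Russian). *Vestnik Moskovskogo Universiteta*, 1959.

Bauer, B., Devroye, L., Kohler, M., Krzyżak, A., and Walk, H. Nonparametric estimation of a function from noiseless observations at random points. *Journal of Multivariate Analysis*, 160, 2017.

Bertin, K. and Lecué, G. Selection of variables and dimension reduction in high-dimensional non-parametric regression. arXiv:0811.1115, 2008.

Biau, G. and Devroye, L. *Lectures on the Nearest Neighbor Method*. Springer, 2015.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. Occam's razor. *Information Processing Letters*, 24, 1987.

DeVore, R., Petrova, G., and Wojtaszczyk, P. Approximation of functions of few variables in high dimensions. *Constructive Approximation*, 33, 2011.

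Eirola, E., Liitiäinen, E., Lendasse, A., Corona, F., and Verleysen, M. Using the Delta test for variable selection. *ESANN*, 2008.

He, X. and Asada, H. A new method for identifying orders of input-output models for nonlinear dynamic systems. *American Control Conference*, 1993.

Kohler, M. and Krzyżak, A. Optimal global rates of convergence for interpolation problems with random design. *Statistics & Probability Letters*, 83, 2013.

Okuno, A. and Imaizumi, M. Minimax analysis for inverse risk in nonparametric planer invertible regression. arXiv:2112.00213, 2021.

Xu, L. and Wipf, D. Parameter-free encoders remain viable for RDB foundation models. arXiv:2607.05476, 2026.

Xu, L., Zhang, Y., Gan, Q., Wang, M., and Wipf, D. No need to train your RDB foundation model. *ICML*, 2026a. arXiv:2602.13697.

Xu, L., Hu, Y., He, J., and Wipf, D. Why tabular foundation models excel on relational data they have never seen. arXiv:2611.02936, 2026b.

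## A. Extended Related Work

**Encoders for RDB foundation models.** The data model, the two rates, and the use of half the context for nearest-neighbor prediction come from Xu et al. (2026a). Later papers study labels as encoder inputs (Xu & Wipf, 2026) and the success of single-table models on relational data (Xu et al., 2026b). We know of no earlier proof of the two rates besides the one described in Section 2.2.

**Selecting variables.** Choosing inputs by Lipschitz quotients goes back to He & Asada (1993). Eirola et al. (2008) use a related nearest-neighbor criterion. Functions of a few unknown coordinates are studied by DeVore et al. (2011) with chosen sample points, and by Bertin & Lecué (2008) with noise.

The union bound over candidates that survive a sample is the Occam argument of Blumer et al. (1987). Bounding nearest-neighbor distances by empty balls is standard (Biau & Devroye, 2015), as is the fact that a Lipschitz function cannot have a tall, narrow spike. The step particular to our proof is to apply the Occam argument to the set where the Lipschitz condition fails, and then to bound the size of the failure by the probability of that same set.

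**Lower bounds without noise.** Random signs on unsampled cells follow Bakhvalov (1959) and Assouad (1983). Kohler & Krzyżak (2013) and Bauer et al. (2017) obtain rates for noiseless regression at random points. Okuno & Imaizumi (2021) use grid-based families of bi-Lipschitz maps for lower bounds in planar invertible regression. In our problem the unknown map also moves the sample points, and flat-topped bumps make this harmless.

## B. Technical Proofs

**Proposition 4.1 (restated).** *Let $n\ge2$, $L>0$, $K>1$ and $\varepsilon=1-1/K$. The decoder $f^*$ satisfies (1) for every $1\le\kappa\le d$. For $\kappa=1$ and $\pi(u)=u$, the minimax risk over $\mathcal B_K$ satisfies (2).*

*Proof:* We use two elementary facts. First, an interval of radius $t\le1$ centered in $[0,1]$ meets $[0,1]$ in length at least $t$. So for every $x\in[0,1]^d$ and every nonempty column set $U$,

$$p\{x':|x'-x|_U<t\}\ge a\,t^{|U|}\qquad(0\le t\le1).\tag{3}$$

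Second, for a random variable $W\ge0$, numbers $m,M\ge1$ and $0<\gamma\le2$,

$$\mathbb P(W>s)\le Me^{-ms}\ \text{ for all }s>0\quad\Longrightarrow\quad\mathbb E\,W^\gamma\le\Big(\frac{2+\log M}{m}\Big)^{\gamma}.\tag{4}$$

Indeed, $V=(mW-\log M)_+$ satisfies $\mathbb P(V>v)\le e^{-v}$, so $\mathbb EV^2\le2$. Hence $(\mathbb EW^\gamma)^{1/\gamma}\le(\mathbb EW^2)^{1/2}\le(\sqrt2+\log M)/m$.

**Establishing (1).** Condition on $S$. Rescaling the labels rescales the prediction, so we may take $L=1$. For each set $T$ of $\kappa$ columns, use the first $m$ rows to define a distance, a violation, and the probability of a violation:

$$\rho_T(x)=\min_{1\le i\le m}|x-x_i|_T,\qquad v_T(x)=\max_{1\le i\le m}\big(|y(x)-y_i|-|x-x_i|_T\big)_+,\qquad q_T=p\{v_T>0\}.$$

By these definitions, the absolute error of $f^*$ is at most $\rho_{\hat T}(x_0)+v_{\hat T}(x_0)$. We bound each term using $\lambda=(2+\log M)/(am)$.

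*The distance is small.* For fixed $x$ and $T$,

$$\mathbb P\big(a\,\rho_T(x)^\kappa>s\big)\le e^{-ms}.\tag{5}$$

The event is empty if $s\ge a$. Otherwise it requires $m$ rows to miss the box of radius $(s/a)^{1/\kappa}$ around $x$, which has probability at least $s$ by (3). A union bound over $T$, followed by (4) with $\gamma=2/\kappa$, gives $\mathbb E\,\rho_{\hat T}(x_0)^2\le\lambda^{2/\kappa}$.

*Violations are rare.* Since $L_{\hat T}\le L_S\le1$, the rows $x_{m+1},\dots,x_{2m}$ all miss the set $\{v_{\hat T}>0\}$. Given the first $m$ rows, the $M$ sets $\{v_T>0\}$ are fixed, and any one with $q_T>s$ is missed with probability at most $e^{-ms}$. Hence $\mathbb P(q_{\hat T}>s)\le Me^{-ms}$, and (4) gives $\mathbb E\,(q_{\hat T}/a)^{2/\kappa}\le\lambda^{2/\kappa}$.

*Rare violations are small.* The function $v_T$ is at most $1$ and is $2$-Lipschitz for $|\cdot|_{S\cup T}$. For any $x$, it is therefore positive wherever $|x'-x|_{S\cup T}<v_T(x)/2$. Since $|S\cup T|\le2\kappa$, (3) gives $q_T\ge a(v_T(x)/2)^{2\kappa}$. Thus $v_T^2\le4(q_T/a)^{1/\kappa}$ everywhere, and

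$$\int v_T(x)^2\,p(x)\,dx\le4\,q_T\,(q_T/a)^{1/\kappa}\le4\,(q_T/a)^{2/\kappa},\tag{6}$$

where the last step uses $q_T\le1$ and $a\le1$. The test row is independent of the context, so the previous paragraph gives $\mathbb E\,v_{\hat T}(x_0)^2\le4\lambda^{2/\kappa}$.

By the triangle inequality in $L^2$, the risk is at most $(\lambda^{1/\kappa}+2\lambda^{1/\kappa})^2=9\lambda^{2/\kappa}$. This is (1).

**Establishing the upper bound in (2).** Predict the label $y_i$ of the context row whose code is closest to $g(x_0)$. Then

$$|y_0-y_i|\le|x_0-x_i|\le K\min_{1\le l\le n}|g(x_0)-g(x_l)|\le K^2\min_{1\le l\le n}|x_0-x_l|.$$

Now apply (5) with all $d$ columns and all $n$ rows, and then (4) with $M=1$ and $\gamma=2/d$.

**Establishing the lower bound in (2).** Put $k=\lceil(2n)^{1/d}\rceil\le3n^{1/d}$ and $\eta=1/(8dk)$. Partition the cube into $k^d\ge2n$ cells $Q$ of side $1/k$. For a choice of signs $\tau=(\tau_Q)$, one per cell, define

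$$g_\tau(x)=x+\varepsilon\,\tau_Q\min\{\eta,\operatorname{dist}(x,\partial Q)\}\,\mathbf 1\qquad(x\in Q),$$

where $\mathbf 1=(1,\dots,1)$.

*These encoders are admissible.* The coefficient of $\mathbf 1$ is $\varepsilon$-Lipschitz on each cell and vanishes on cell boundaries, so it is $\varepsilon$-Lipschitz on the cube. Hence $g_\tau$ changes distances by a factor in $[1-\varepsilon,1+\varepsilon]\subseteq[1/K,K]$. It maps each chord of the cube parallel to $\mathbf 1$ continuously and injectively into the same line, fixing both endpoints. It therefore maps each such chord onto itself, and $g_\tau\in\mathcal B_K$.

*They are translations in the middle of each cell.* Let $C_Q=\{z\in Q:\operatorname{dist}(z,\partial Q)\ge2\eta\}$. Its volume is $k^{-d}(1-\frac1{2d})^d\ge k^{-d}/2$. For $z\in C_Q$, the point $x=z-\varepsilon\eta\tau_Q\mathbf 1$ lies in $Q$ at distance at least $\eta$ from $\partial Q$. So $g_\tau(x)=z$.

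*An empty cell hides its sign.* Fix a decoder, the informative column $j$, and the raw context rows. Let $F_\tau(z)$ be the prediction at test code $z$ when the encoder is $g_\tau$. Call a cell *empty* if it contains no raw context row. At least half of the cells are empty. Restricting the test row to the translated sets just described, the conditional risk is at least

$$a\sum_{Q\text{ empty}}\int_{C_Q}\big(z_j-\varepsilon\eta\tau_Q-F_\tau(z)\big)^2\,dz.$$

If $Q$ is empty, flipping $\tau_Q$ changes neither the encoded context nor its labels, so it does not change $F_\tau$. Since $\frac12(u-\delta)^2+\frac12(u+\delta)^2\ge\delta^2$, the average of the display over all $\tau$ is at least $a(\varepsilon\eta)^2/4$.

Finally, average over $j$ and the context. Some fixed $\tau$ must then have risk at least

$$\frac{a(\varepsilon\eta)^2}{4}\ge a\Big(\frac{\varepsilon}{48d}\Big)^2n^{-2/d}.\qquad\blacksquare$$

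**Dependence on $d$.** In the bound of Xu et al., $M$ appears only in the remainder. Our proof gives that form too when $L$ is known. Among the sets with $L_T\le L$, choose the one minimizing $\int\rho_T^2\,dx$. The set $S$ is a candidate, so by (4) and (5),

$$\mathbb E\,\rho_{\hat T}(x_0)^2\le p_{\max}\int\mathbb E\,\rho_S(x)^2\,dx\le p_{\max}\Big(\frac2{am}\Big)^{2/\kappa}.$$

The tail bound for $q_{\hat T}$ is unchanged. Applying (4) to the middle expression in (6) bounds the risk by

$$2L^2p_{\max}\Big(\frac2{am}\Big)^{2/\kappa}+8L^2a^{-1/\kappa}\Big(\frac{2+\log M}{m}\Big)^{1+1/\kappa}.$$

**Proposition 4.2 (restated).** *For $\pi(u)=w^\top u+b$: (i) raw columns almost surely allow exact prediction if $n>\kappa$ and $b$ is known, or if $n>\kappa+1$; (ii) for a $C^1$ encoder into $\mathbb R^r$ and almost every $w$, a decoder that is $C^1$ in its test argument is exact with probability at most $\binom r\kappa/\binom d\kappa$.*

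*Proof:*

**Establishing (i).** Subtract $b$, and predict with a linear function of $\kappa$ columns that fits the context. At least one exists, namely the true one. Any $\ell\le n$ linearly independent affine functions almost surely remain independent on the context, because their evaluation determinant at $\ell$ rows is a nonzero polynomial.

Fix a column set $T$. If $y-b$ lies outside the span of its columns, then almost surely no fit on $T$ exists. If it lies inside, then almost surely the fit is unique and hence correct. For unknown $b$, add the constant function to the columns.

**Establishing (ii).** Let $V(x)$ be the row space of the Jacobian of $g$ at $x$, and let $w^S\in\mathbb R^d$ be $w$ placed on the columns $S$. Given $S$ and the context, the signed error is a $C^1$ function of $x_0$. Its zeros with nonzero gradient form a null set, by the implicit function theorem. By the chain rule, exact prediction therefore almost surely forces $w^S\in V(x_0)$.

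For fixed $x$ and $S$, the condition $w^S\in V(x)$ holds only for a null set of $w$, unless $V(x)$ contains every coordinate axis in $S$. By Fubini's theorem, for almost every $w$, exact prediction almost surely forces $V(x_0)$ to contain those axes. But $V(x_0)$ contains at most $r$ axes, and $S$ is uniform and independent of $x_0$. This event has probability at most $\binom r\kappa/\binom d\kappa$. $\blacksquare$
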